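# Reversing the Nearly $d$-Linear Bounds for Diffusion Models: Counterexamples and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Benton et al. (2024) proved that $N$ steps of a diffusion model approximate any early-stopped target with second moment $d$ to within $\tilde O(d/N)$ in forward KL divergence, plus the score error. We ask how much of this bound survives in reverse KL divergence, which penalizes implausible samples. The reversed theorem is false. For the same sampler with uniformly accurate scores, the forward error can be an arbitrarily small multiple of $d$ while the reverse error is $\Omega(d)$. With exact scores applied two steps late, the two errors can be $O(\log^2 d)$ and $\Omega(d)$. In contrast, evaluating the score at Poisson times and at a look-ahead point gives reverse error $\tilde O(d/N)$, with no smoothness assumption and for $N$ independent of $d$. For $N$ up to about $\sqrt d$, no sampler that is equally robust to adversarial score errors improves this rate by more than logarithmic factors.

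## 1 Introduction

A diffusion model turns noise into data by repeatedly evaluating a learned score. The number of evaluations used in practice is far smaller than the dimension $d$, so guarantees that remain informative for $N\ll d$ are of particular interest.

The bound of Benton et al. (2024) is of this kind. If $q_\delta$ is the early-stopped target and $p$ is the law of the output, it makes $\mathrm{KL}(q_\delta\|p)/d$ small after a number of steps that does not depend on $d$. This says that the sampler gives high likelihood to real data. To conclude that the target gives high likelihood to generated data, one needs the *reverse* divergence $\mathrm{KL}(p\|q_\delta)$. The discussion in Benton et al. leads to this quantity twice. It notes that the available reverse bounds are superlinear in $d$. It also proposes deducing Wasserstein bounds from a Talagrand inequality, and such an inequality for $q_\delta$ takes the reverse divergence as its input.

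We show that their theorem does not extend in this direction. In our examples the Girsanov analysis certifies a small forward error, yet almost every output lies at distance $\Omega(\sqrt d)$ from the bulk of the target. We then modify the sampler so that the $d$-linear bound holds in reverse, and prove a matching lower bound.

The difficulty is that a reverse bound involves expectations along the sampler's own trajectory, where the stochastic localization identity used by Benton et al. is unavailable. We replace that identity by a pointwise fact: the log-density of noised data is semiconvex.

### 1.1 Diffusion Models

Let $X_0\sim p_{\rm data}$ and let $q_u$ be the law of $X_u=e^{-u}X_0+\sigma_uG$, where $\sigma_u^2=1-e^{-2u}$ and $G\sim\pi_d=\mathcal N(0,I_d)$. Write $m_u(x)=\mathbb E[X_0\mid X_u=x]$. Tweedie's formulas (Benton et al., Lemma 5) give

$$\nabla\log q_u(x)=\sigma_u^{-2}\big(e^{-u}m_u(x)-x\big),\qquad \nabla^2\log q_u\succeq-\sigma_u^{-2}I_d. \tag{1}$$

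Throughout, $T\ge1$ and $0<\delta\le1/3$. The samplers we analyze start from $Y_0\sim\pi_d$, solve

$$\mathrm dY_t=(Y_t+2b_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t \tag{2}$$

with a piecewise constant $b_t$, and output $Y_{T-\delta}\sim p$. Given a grid $0=t_0<\dots<t_N=T-\delta$ with steps $\gamma_k=t_{k+1}-t_k$ and a score estimate $s_\theta$, the *exponential integrator* takes $b_t=s_\theta(Y_{t_k},T-t_k)$ on $[t_k,t_{k+1})$.

If $\mathbb E\|X_0\|^2\le d$ and $\gamma_k\le\kappa\min\{1,T-t_{k+1}\}$, then Benton et al. (Theorems 1 and 2) show that

$$\mathrm{KL}(q_\delta\|p)\lesssim\varepsilon_{\rm score}^2+\kappa^2dN+\kappa dT+de^{-2T}. \tag{3}$$

Here $\varepsilon^2_{\rm score}=\sum_k\gamma_k\mathbb E_{q_{T-t_k}}\|s_\theta-\nabla\log q_{T-t_k}\|^2$, and $\lesssim$ hides a universal constant.

### 1.2 Random Codes and Supercooling

Our examples are uniform distributions on exponentially many random codewords. At high noise the score of such a target is almost radial. At a critical noise level the true reverse process is captured by one codeword. Biroli et al. (2024) described this transition using the random energy model of Derrida (1981).

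The following intuition guides the proof. A codeword that happens to be close to the current point attracts the sampler, while fresh noise carries the sampler away. At the transition, one full step of attraction offsets two steps of noise. If the attraction arrives only after three steps of noise, capture never occurs. The sampler then remains in a "supercooled" state far beyond the transition. The true process almost never visits this state, so an analysis under the true marginals cannot detect it.

### 1.3 Related Work

**Convergence of diffusion models.** The Girsanov argument of Chen et al. (2023) was made linear in $d$ by Benton et al. (2024) and Conforti et al. (2025). Forward bounds of order $\tilde O(d^2/N^2)$ followed (Jain & Zhang, 2025; Jiao et al., 2025). The reverse bounds known to us need a log-Sobolev inequality (Yang & Wibisono, 2022) or smoothness constants (Mou et al., 2022). We know of none that is linear in $d$ for general targets. Table 1 summarizes the comparison.

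| Sampler, with exact scores | Divergence | Error | Result |
|---|---|---|---|
| Exponential integrator | forward | $\tilde O(d/N)$ | Benton et al. (2024) |
| DDPM | forward | $\tilde O(d^2/N^2)$ | Jiao et al. (2025) |
| Euler–Maruyama, smooth drift | reverse | $\mathrm{poly}(d)/N^2$ | Mou et al. (2022) |
| Delayed integrator | forward | $\tilde O(d/N)$ | Theorem 1 |
| Delayed integrator | reverse | $\Omega(d)$ | Theorem 1 |
| Look-ahead integrator | reverse | $\tilde O(d/N)$ | Theorem 2 |

*Table 1: KL error after $N$ steps. The lower bound holds for $N$ up to nearly $d$.*

**Query lower bounds.** Xun & Price (2026) used random codes to show that $\tilde\Omega(\sqrt d)$ score queries are necessary, and Kou & Wang (2026) bounded the number of parallel rounds. Chen et al. (2026) and Wang & Zhang (2026) attained $\tilde O(\sqrt d)$ queries. They also showed that an $N$-query sampler whose discretization error is below a small constant must amplify squared score errors by $\Omega(d/N)$. Our Theorem 3 treats samplers whose error grows with $d$. It borrows their construction with dyadic codebook sizes and a likelihood-ratio cutoff.

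**Randomized integrators.** Random evaluation times appear in the midpoint methods of Shen & Lee (2019) and Kandasamy & Nagaraj (2024). Even et al. (2021) combined a Poisson clock with Nesterov extrapolation in optimization. Writing a reverse divergence as a control cost minus a terminal log-density is classical (Boué & Dupuis, 1998).

## 2 Main Results

We make one assumption on the target.

**Assumption 1.** *The data distribution satisfies $\mathbb E\|X_0\|^2\le d$.*

**Theorem 1.** *There are $c,C>0$, depending only on $\delta$, with the following property. Let $\gamma\le1$ and let $(T-\delta)/\gamma$ be an integer. In each setting below there is a target satisfying Assumption 1 for which*

$$\mathrm{KL}(p\|q_\delta)\ge cd\qquad\text{and}\qquad W_1(p,q_\delta)\ge c\sqrt d .$$

*(a) Fix $T$ and $\gamma$, and let $d$ be sufficiently large. The sampler is the exponential integrator on the grid $t_{2i}=i\gamma$, $t_{2i+1}=i\gamma+d^{-4/3}$, run with a suitable estimate $s_\theta$ satisfying*

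$$\sum_k\gamma_k\sup_x\|s_\theta(x,T-t_k)-\nabla\log q_{T-t_k}(x)\|^2\le d^{3/4}. \tag{4}$$

*Here $\mathrm{KL}(q_\delta\|p)\le C(d^{3/4}+\gamma dT+de^{-2T})$.*

*(b) Let $T\le\log d$ and $C(\log d)/d\le\gamma\le1/C$. The sampler uses the grid $t_k=k\gamma$ and exact scores with a delay: on $[t_k,t_{k+1})$ it takes $b_t=\nabla\log q_{T-t_{k-2}}(Y_{t_{k-2}})$, with $b_t=0$ for $k<2$. Here $\mathrm{KL}(q_\delta\|p)\le C(\gamma dT+de^{-2T})$.*

Part (a) shows that (3) fails with its arguments exchanged, even if the score error is measured in supremum norm. Part (b) shows that neither score error nor an irregular grid is needed to separate the two divergences. With $T=\log d$ and $\gamma\asymp(\log d)/d$, the forward error is $O(\log^2d)$ and the reverse error is $\Omega(d)$.

We next define a sampler that avoids both failures. Given a budget $N$, put

$$L=T+\log(1/\delta),\qquad \kappa=L/N,\qquad h_t=\kappa\big(1-e^{-(T-t)}\big).$$

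The *look-ahead integrator* solves (2) with $b_0=0$ and runs an independent Poisson clock of rate $\lambda_t=(1-\kappa)/h_t$. Let

$$Z_t=Y_t+2h_tb_t .$$

When the clock rings at time $t$, the sampler queries the score of $q_{T-t}$ at $Z_{t-}$ and replaces $b$ by the reply. Since $\int_\delta^T(1-e^{-u})^{-1}\mathrm du\le L$, it makes at most $N$ queries in expectation.

Let $s_t$ be the reply that a query at time $t$ would receive. Usually $s_t=s_\theta(Z_{t-},T-t)$, but we allow any predictable process.

**Assumption 2.** *For some finite constant $\Lambda$ we have $\|s_t\|\le\Lambda(1+\|Z_{t-}\|)$, and*

$$\int_0^{T-\delta}\mathbb E\|s_t-\nabla\log q_{T-t}(Z_t)\|^2\,\mathrm dt\le\varepsilon_{\rm run}^2 .$$

The constant $\Lambda$ only ensures integrability. The error is measured along the sampler's own run.

**Theorem 2.** *Under Assumptions 1 and 2, if $N\ge76L^2$, the look-ahead integrator satisfies*

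$$\mathrm{KL}(p\|q_\delta)\lesssim\varepsilon^2_{\rm run}+\frac{dL^2}{N}+de^{-2T}.$$

This has the same form as (3) on an optimized grid. The condition on $N$ only excludes the range in which the middle term is already of order $d$. Appendix B shows that the sampler also retains the forward bound up to a factor $\log N$, for $N\le d$. Taking $T=\frac12\log N$ gives the following.

**Corollary 1.** *If $N\ge76\log^2(N/\delta)$, the look-ahead integrator achieves $\mathrm{KL}(p\|q_\delta)\lesssim\varepsilon^2_{\rm run}+d\log^2(N/\delta)/N$. If $q_\delta$ satisfies a Talagrand inequality $W_2^2(\cdot,q_\delta)\le C_{\rm T}\,\mathrm{KL}(\cdot\|q_\delta)$, the same bound holds for $W_2^2(p,q_\delta)/C_{\rm T}$.*

Finally, consider arbitrary randomized algorithms that query any points and noise levels adaptively. An *$\varepsilon$-oracle* answers every query $(x,u)$ within distance $\varepsilon e^{-u}/\sigma_u$ of $\nabla\log q_u(x)$. Its errors may depend on earlier queries.

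**Theorem 3.** *There are universal $c,C>0$ with the following property. Suppose $N\ge2$ and $CN\log N\le\varepsilon\sqrt{d/N}\le d/N$. For every algorithm making at most $N$ queries in expectation, there are a target satisfying Assumption 1 and an $\varepsilon$-oracle such that*

$$\mathrm{KL}(p\|q_\delta)\ge c\,\varepsilon\sqrt{d/N}.$$

Suppose a sampler guarantees $\mathrm{KL}(p\|q_\delta)\le A\varepsilon^2+R$ for all $\varepsilon$, where $A\ge1$. Choosing $\varepsilon=c\sqrt{d/N}/(2A)$ gives

$$AR\gtrsim d/N$$

whenever $d$ exceeds a large multiple of $AN^2\log N$. An $\varepsilon$-oracle has $\varepsilon_{\rm run}^2\le\varepsilon^2\log(1/\sigma_\delta)$, so Corollary 1 attains this bound up to logarithmic factors. Theorem 3 is proved in Appendix A.

## 3 Proof of Theorem 1

The proof has three steps.

**Step 1:** We show that, up to a negligible error, the score at $x$ depends only on the codewords in a small cap around $x$ (Lemma 1).

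**Step 2:** In setting (a), we use the short steps to move the sampler to points where the exact score is nearly radial (Lemma 2).

**Step 3:** In setting (b), we show that no codeword lies in the sampler's cap at two different steps (Lemmas 3 and 4).

Constants in $O(\cdot)$ depend only on $\delta$ unless stated otherwise, and $o(1)$ refers to $d\to\infty$.

### 3.1 Averaging over the Code

Define $\rho\in(0,e^{-\delta})$ by

$$\frac{\rho}{1-\rho^2}=0.95\,\frac{e^{-\delta}}{1-e^{-2\delta}}. \tag{5}$$

Let $\omega$ be the uniform measure on the unit sphere. For $x\ne0$, write $\hat x=x/\|x\|$ and $\Omega(x)=\{a:a\cdot\hat x>\rho\}$. These caps have a common measure $\omega_\rho=e^{-\Theta(d)}$.

The code $\mathcal C$ consists of $M=\lceil d^{20}/\omega_\rho\rceil$ independent draws from $\omega$, and $p_{\rm data}$ is uniform on $\sqrt d\,\mathcal C$. We will show that the output lies in

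$$\mathcal B=\Big\{x\neq0:\ \max_{a\in\mathcal C}a\cdot\hat x\le\tfrac12(\rho+e^{-\delta})\Big\}.$$

Under $\omega$, the variable $a\cdot\hat x$ has density proportional to $(1-z^2)^{(d-3)/2}$. Therefore

$$\omega(a\cdot\hat x>\rho+z)\le\omega_\rho\,e^{-(d-3)\rho z}\qquad(z\ge0). \tag{6}$$

Given $X_u=x$, the codeword $a$ has posterior weight proportional to $w(a)=\exp(\beta d\,a\cdot\hat x)$, where $\beta=e^{-u}\sigma_u^{-2}\|x\|/\sqrt d$. Put

$$\bar w(a)=\exp\big(\beta d\min\{a\cdot\hat x,\rho\}\big),\qquad \bar W=M\int\bar w\,\mathrm d\omega .$$

By symmetry, $M\int\bar w(a)\,a\,\mathrm d\omega=\alpha\bar W\hat x$ for some $\alpha\in[0,1]$.

**Lemma 1.** *With probability $1-o(1)$, simultaneously for all $x\ne0$ and $u>0$,*

$$\Big|\sum_{a\in\mathcal C}\bar w(a)-\bar W\Big|\le d^{-8}\bar W,\qquad\Big\|\sum_{a\in\mathcal C}\bar w(a)\,a-\alpha\bar W\hat x\Big\|\le d^{-8}\bar W .$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $S$, they say that with probability at least $1-1/d$, the number $n_E$ of sample points in every set $E$ of the class satisfies

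$$|n_E-M\omega(E)|\le2\sqrt{\max\{n_E,M\omega(E)\}\,\log\big(8d\,S(2M)\big)} .$$

For intersections of two halfspaces, $\log S(2M)=O(d\log M)=O(d^2)$.

Let $H=\{a\cdot\hat x>z\}$ with $z\le\rho$, so that $M\omega(H)\ge d^{20}$. For every halfspace $H'$, the count in $H\cap H'$ is then within $O(d^{-9})M\omega(H)$ of its mean. Integrating over the threshold of $H'$ gives the same accuracy for $\sum_{a\in\mathcal C\cap H}a\cdot e$, for every unit vector $e$. Finally, $\bar w$ is a nonnegative mixture of indicators of such sets $H$. ∎

Call the code *good* if Lemma 1 holds for it. Define

$$\mu_u(x)=\frac{\alpha\bar W\hat x+\sum_{a\in\mathcal C}(w-\bar w)(a)\,a}{\bar W+\sum_{a\in\mathcal C}(w-\bar w)(a)} .$$

The function $w-\bar w$ is nonnegative and vanishes outside $\Omega(x)$. Hence $\mu_u(x)$ depends on the code only through $\mathcal C\cap\Omega(x)$, and it is a convex combination of those codewords, $\hat x$ and $0$. For a good code,

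$$\|m_u(x)-\sqrt d\,\mu_u(x)\|\le2d^{-7}\quad\text{for all }x\neq0,\ u>0. \tag{7}$$

### 3.2 Steering the Exponential Integrator

**Lemma 2.** *In setting (a), each good code admits an estimate satisfying (4) such that, averaged over the code, the output lies in $\mathcal B$ with probability $1-o(1)$.*

*Proof.* In this proof constants may also depend on $T$ and $\gamma$. Define

$$\Delta_u(x)=\log\sum_{a\in\mathcal C}w(a)-\log\bar W,\qquad\bar v_u(x)=\nabla\log\bar W-\sigma_u^{-2}x,$$

with $\bar v_u(0)=0$. Then $\nabla\log q_u=\bar v_u+\nabla\Delta_u$ away from the origin, and $\bar v_u$ does not depend on the code. For $u\ge\delta$, both $\nabla\Delta_u$ and $\nabla\log\bar W$ have norm $O(\sqrt d)$. Lemma 1 gives

$$-1\le\Delta_u(x)\le1+\beta d\,\big(\max_{a\in\mathcal C}a\cdot\hat x-\rho\big)_+ . \tag{8}$$

We also need that $\bar v_u$ has Jacobian $O(1)$ outside the unit ball. Write $\log\bar W=\phi(\|x\|)$. Then $\phi''$ is $O(d)$ times the variance of $\min\{a\cdot\hat x,\rho\}$ under $\omega$ tilted by $\bar w$. The tilted law of $a\cdot\hat x$ is $(d-3)$-strongly log-concave, so this variance is at most $1/(d-3)$ by the Brascamp–Lieb inequality. Thus $\phi''=O(1)$. Since also $\phi'(0)=O(1)$, the Jacobian bound follows.

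*The estimate.* Put $\gamma'=d^{-4/3}$. At a short step from $y$, let

$$x_0=e^{\gamma'}y+2(e^{\gamma'}-1)\bar v_{T-t_{2i}}(y),\qquad \Delta=\Delta_{T-t_{2i+1}} .$$

Call $y$ *regular* if $\|x_0\|\ge3$ and $\Delta(x_0)\le\log^2d$. For regular $y$, choose measurably a minimizer $x_*$ of $\Delta(x)+\frac12d^{2/3}\|x-x_0\|^2$. Comparison with $x_0$, the lower bound in (8) and the first-order condition give

$$\|x_*-x_0\|=O(d^{-1/3}\log d),\qquad\|\nabla\Delta(x_*)\|=O(d^{1/3}\log d). \tag{9}$$

For other $y$, put $x_*=x_0$. Now define the estimate as follows.

- At short steps, $s_\theta=\bar v+(x_*-x_0)/(2(e^{\gamma'}-1))$, so the next point has mean $x_*$.
- At long steps, $s_\theta=\bar v$ wherever $\|\nabla\Delta\|\le d^{1/3}\log^2d$, and $s_\theta$ is exact elsewhere.

A short step contributes $O(\gamma'd+\sup\|x_*-x_0\|^2/\gamma')=O(d^{2/3}\log^2d)$ to (4). A long step contributes at most $d^{2/3}\log^4d$. There are $O(1)$ steps, so (4) holds for large $d$.

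*A reference process.* Let $\bar Y$ be the exponential integrator driven by $\bar v$. It is independent of the code. With probability $1-o(1)$ we have $4\le\|\bar Y_{t_{2i}}\|=O(\sqrt d)$ for all $i$. Indeed, the drift is $O(\sqrt d+\|\bar Y\|)$, and each of these points contains fresh Gaussian noise of variance at least $\gamma$.

By (6), any $x$ independent of the code has $\max_aa\cdot\hat x\le\rho+O((\log d)/d)$ with probability $1-o(1)$. Together with (8), this shows that with probability $1-o(1)$ every short step of $\bar Y$ starts at a regular point and $\bar Y_{T-\delta}\in\mathcal B$.

*Coupling.* Suppose $Y_{t_{2i}}=\bar Y_{t_{2i}}$ is regular, and give both processes the same standard Gaussian $G$ in the short step. This noise reweights the posterior at $x_*$ by $\ell(a)=\exp(\zeta\,a\cdot G-\zeta^2/2)$, where $\zeta^2=O(d\gamma')$. The posterior changes in $L^1$ by at most twice the posterior mean of $|\ell-1|$, and $\mathbb E|\ell(a)-1|\le(e^{\zeta^2}-1)^{1/2}$. So the posterior mean of $X_0$ moves by $O(\zeta\sqrt d)=O(d^{1/3})$ in expectation.

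The noise displacement itself has norm $o(1)$ with high probability. By (9), the Jacobian bound and Markov's inequality, the following long step uses $\bar v$ with probability $1-o(1)$. In that case the two long steps have means differing by $O(\|x_*-x_0\|)=o(1)$, and their common variance is at least $\gamma$. They can therefore be coupled to agree with probability $1-o(1)$. Induction over $i$ finishes the proof. ∎

### 3.3 Ruling Out Capture under Delay

In setting (b), replace $m_u$ by $\sqrt d\,\mu_u$ in the score. For a good code, (7) and the chain rule show that the original and modified Gaussian chains are within $O(Td^{-14})$ in KL divergence. It therefore suffices to study the modified chain, which we do without conditioning on goodness.

Write $y_k=Y_{t_k}/\sqrt d$, $r_k=\|y_k\|$, $e_k=y_k/r_k$ and $\mu_k=\mu_{T-t_k}(Y_{t_k})$, with $\mu_{-1}=\mu_{-2}=0$. Let $z_k\sim\mathcal N(0,I_d/d)$ be the normalized noise of step $k$. A codeword $a$ is *born* at the first $j$ for which $a\in\Omega(y_j)$. We then put $a^\perp=a-(a\cdot e_j)e_j$.

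**Lemma 3.** *Fix $\eta\in(0,1)$. If the constant $C$ in setting (b) is large enough, then with probability $1-o(1)$:*

1. *$|r_0-1|\le\eta$, and $|\|z_k\|^2-1|\le\eta$ and $|z_k\cdot e_k|\le\eta\sqrt\gamma$ for all $k$;*
2. *if $a$ is born at $j$, then $a\cdot e_j\le\rho+\eta\gamma$, and $|z_k\cdot a|\le\eta\sqrt\gamma$ for all $k\ge j$;*
3. *if $a'\ne a$ is born no later than $a$, then $|a'\cdot a^\perp|\le\eta$.*

*Proof.* Reveal the codewords as they are born. Given the history that determines $y_j$, the unborn codewords are independent and uniform outside the earlier caps. Since $N\le d$, those caps have total measure at most $1/2$. Each unborn codeword thus has density at most $2$ with respect to $\omega$. The expected numbers of born codewords and of pairs of born codewords are therefore $O(d^{21})$ and $O(d^{42})$.

We bound the expected number of violations. For the statements about $y_0$ and $z_k$, use Gaussian tails and the independence of $z_k$ from everything born by step $k$. For $a\cdot e_j$, use (6). For the last statement, note that under $\omega$ restricted to a cap the direction of $a^\perp$ is uniform in $e_j^\perp$, so $|a'\cdot a^\perp|>\eta$ has probability at most $2e^{-(d-1)\eta^2/2}$.

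The total is $O(d^{43})e^{-c'\eta^2\gamma d}$ for some $c'=c'(\delta)>0$. This is $o(1)$ because $\gamma d\ge C\log d$. ∎

**Lemma 4.** *Let $\eta$ be small enough in terms of $\delta$, and let $\gamma\le\eta^2$. On the event of Lemma 3, no codeword lies in $\Omega(y_k)$ for two different values of $k$.*

*Proof.* We first bound the radius and then follow the overlap with each codeword.

*The radius stays in $[\sigma_\delta^2/10,\,4/3]$.* Suppose this holds up to step $k$. Then the increments so far, including $y_{k+1}-y_k$, have norm $O(\sqrt\gamma)$. Put $x=e^{-(T-t_k)}$ and $\sigma^2=1-x^2$. For $k\ge2$,

$$y_{k+1}-y_k=\gamma\big[(1-2\sigma^{-2})y_k+2x\sigma^{-2}\mu_{k-2}\big]+\sqrt{2\gamma}\,z_k+O(\gamma^{3/2}). \tag{10}$$

For $k<2$ the bracket is replaced by $y_k$, so $r_1,r_2=1+O(\eta)$. For $k\geq2$ we obtain

$$r_{k+1}^2-r_k^2=2\gamma\sigma^{-2}\big[1-x^2-(1+x^2)r_k^2+2xr_k\,e_k\cdot\mu_{k-2}+O(\eta)\big].$$

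Using $\|\mu_{k-2}\|\le1$ and maximizing over $x$, the bracket is at most $1-r_k^4/(1+r_k^2)+O(\eta)$. This is negative for $r_k\ge1.3$. For $r_k\le\sigma_\delta^2/5$, the bracket is at least $\sigma_\delta^2-4r_k-O(\eta)>0$. Each step changes $r_k^2$ by $O(\gamma)$, so the radius never leaves the stated interval.

In particular, by (5), the number $\beta_k=x\sigma^{-2}r_k$ satisfies

$$2\beta_k(1-\rho^2)\le2.81\rho. \tag{11}$$

*The overlap.* Let $a$ be born at $j$, and put $\psi_i=a\cdot e_i$ for $i\ge j$. By (10) and Lemma 3, the increment $y_{i+1}-y_i$ has components $O(\gamma)$ along $a$ and $e_i$, of which the noise contributes $O(\eta\gamma)$. Its squared norm is $2\gamma+O(\eta\gamma)$. Expanding $a\cdot y_{i+1}/\|y_{i+1}\|$ gives

$$\psi_{i+1}-\psi_i=\frac{\gamma}{r_i^2}\big[2\beta_i\,(a-\psi_ie_i)\cdot\mu_{i-2}-\psi_i+O(\eta)\big]. \tag{12}$$

Assume inductively that the lemma holds for indices up to $k$, and let $j\le i\le k$. If $i\ge2$, then $\mu_{i-2}$ is a convex combination of $0$, $e_{i-2}$ and codewords $a'$ born at $i-2$. We bound the inner product of each with $a-\psi_ie_i$, using that consecutive directions differ by $O(\sqrt\gamma)=O(\eta)$.

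- For $e_{i-2}$ it is $O(\eta)$, because $a-\psi_ie_i$ is orthogonal to $e_i$.
- For $a'\ne a$ with $i-2\ge j$, it is $a\cdot a'^\perp+O(\eta)=O(\eta)$.
- For $a'\ne a$ with $i-2<j$, it is $a^\perp\cdot a'+O(\eta)=O(\eta)$.
- For $a'=a$, which requires $i=j+2$, it is $1-\psi_i^2=1-\rho^2+O(\eta)$.

Substituting into (12) and using (11), we find for all $j\le i\le k$ that

$$\psi_{i+1}-\psi_i\le\frac\gamma{r_i^2}\big[2.81\rho\,\mathbf 1_{\{i=j+2\}}-\psi_i+O(\eta)\big].$$

At birth, $\psi_j\le\rho+\eta\gamma$. In units of $\gamma\rho/r_j^2$, the first two steps each lower $\psi$ by at least $1-O(\eta)$, and the third raises it by at most $1.81+O(\eta)$. So $\psi$ is below $\rho$ after each of these steps. Thereafter it moves by $O(\gamma)$ per step and decreases whenever it exceeds $\rho/2$. Hence $\psi_{k+1}<\rho$, which closes the induction. ∎

By Lemma 4, every codeword in $\Omega(y_N)$ is born at $N$. Thus $\max_aa\cdot e_N\le\rho+\eta\gamma$, and the output lies in $\mathcal B$.

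### 3.4 Completing the Proof

In both settings we may now fix a good code with $p(\mathcal B)\ge0.99$. In (b), this uses that the hypotheses force $d$ to be large when $C$ is large.

Let $X_\delta=e^{-\delta}\sqrt d\,a+\sigma_\delta G$ with $a\in\mathcal C$. By Gaussian concentration, with probability $1-e^{-\Omega(d)}$,

$$\|X_\delta\|\ge\sqrt d/2\qquad\text{and}\qquad a\cdot\hat X_\delta\ge\tfrac14(\rho+3e^{-\delta}).$$

Since $\|\hat X_\delta-\hat x\|\le2\|X_\delta-x\|/\|X_\delta\|$, such a point is at distance $\Omega(\sqrt d)$ from $\mathcal B$. This gives the Wasserstein bound. The data processing inequality gives

$$\mathrm{KL}(p\|q_\delta)\ge p(\mathcal B)\log\frac1{q_\delta(\mathcal B)}-\log2=\Omega(d). \tag{13}$$

The forward bound in (a) is (3) with $\kappa=\gamma/\delta$. For (b), let $v_t$ be the score along the true reverse process. The Girsanov argument of Benton et al. (Proposition 3) applies to any adapted drift. It bounds $\mathrm{KL}(q_\delta\|p)$ by

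$$\mathrm{KL}(q_T\|\pi_d)+\int_0^{t_2}\mathbb E\|v_t\|^2\,\mathrm dt+\sum_{k\ge2}\int_{t_k}^{t_{k+1}}\mathbb E\|v_t-v_{t_{k-2}}\|^2\,\mathrm dt .$$

The first two terms are $O(de^{-2T}+\gamma d)$. Split the sum according to $k$ modulo $3$. Each part is at most the undelayed discretization error on a grid of mesh $3\gamma$. By their Lemma 2 and Appendix C, that error is $\lesssim\kappa^2dN+\kappa dT$ with $\kappa=3\gamma/\delta$, which is $O(\gamma dT)$. ∎

## 4 Proof of Theorem 2

Write $f_t=\log q_{T-t}$, $\sigma=\sigma_{T-t}$ and $v_t=\nabla f_t(Z_t)$. We often omit the index $t$. Note that $\dot h=h-\kappa$, $h\le\kappa\sigma^2$ and $\kappa\le\kappa L\le1/76$. Define

$$R_t=\mathrm{KL}(\pi_d\|q_T)+\int_0^t\mathbb E\|b_r-\nabla f_r(Y_r)\|^2\,\mathrm dr .$$

Girsanov's theorem and data processing give $\mathrm{KL}(\mathrm{Law}(Y_t)\|q_{T-t})\le R_t$. We control $R_t$ through

$$H_t=R_t+\mathbb E\big[f_t(Y_t)-f_t(Z_t)\big]+\frac{1+4\kappa}{1-\kappa}\,h_t\,\mathbb E\|b_t\|^2 .$$

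On $[0,T-\delta]$, Jensen's inequality shows that $f_t$ grows at most quadratically, and (15) below shows that $\nabla f_t$ grows at most linearly. The clock has bounded rate and the replies grow at most linearly, so $(Y,b)$ has finite moments of all orders. This justifies taking expectations in Itô's formula.

### 4.1 Bounding the Growth of $H$

**Lemma 5.** *For almost every $t$, we have $\dot H_t\le(1+18\kappa)\mathbb E\|s_t-v_t\|^2+19\kappa\,\mathbb E\|v_t\|^2$.*

*Proof.* The Fokker–Planck equation reads $\partial_tf+x\cdot\nabla f+\Delta f=-d-\|\nabla f\|^2$. Itô's formula along (2) therefore gives

$$\frac{\mathrm d}{\mathrm dt}\big(R+\mathbb Ef(Y)\big)=-d+\mathbb E\|b\|^2 .$$

Between rings, $\mathrm dZ=(Z+2(1-\kappa)b)\,\mathrm dt+\sqrt2\,\mathrm dB$. At rate $(1-\kappa)/h$, the process $Z$ jumps by $2h(s-b)$. By the semiconvexity in (1), such a jump changes $f(Z)$ by at least

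$$2h\,v\cdot(s-b)-2h^2\sigma^{-2}\|s-b\|^2 .$$

The terms in $v\cdot b$ coming from the drift and from the jumps cancel, leaving

$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(Z)\ge-d+\mathbb E\big[-\|v\|^2+2(1-\kappa)\,v\cdot s-2\kappa\|s-b\|^2\big]. \tag{14}$$

Subtracting, and using $\|s-b\|^2\le2\|s\|^2+2\|b\|^2$, the derivative of $R+\mathbb E[f(Y)-f(Z)]$ is at most

$$\mathbb E\big[\|s-v\|^2+\kappa\|v\|^2+(1+4\kappa)\|b\|^2-(1-5\kappa)\|s\|^2\big].$$

Since $\dot h\le0$, we also have $\frac{\mathrm d}{\mathrm dt}(h\,\mathbb E\|b\|^2)\le(1-\kappa)\mathbb E[\|s\|^2-\|b\|^2]$. Hence

$$\dot H\le\mathbb E\big[\|s-v\|^2+\kappa\|v\|^2+9\kappa\|s\|^2\big].$$

The lemma follows from $\|s\|^2\le2\|v\|^2+2\|s-v\|^2$. ∎

### 4.2 Bounding the Score along the Sampler

**Lemma 6.** *For all $t$, we have $\sigma^2\,\mathbb E\|v_t\|^2\le4(d+H_t)$.*

*Proof.* Let $\xi=e^{-(T-t)}X_0$. By (1) and Jensen's inequality under the posterior,

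$$\exp\big(\sigma^2\|\nabla f(z)\|^2/4\big)\le e^{-f(z)}(2\pi\sigma^2)^{-d/2}\,\mathbb E\,e^{-\|z-\xi\|^2/(4\sigma^2)} . \tag{15}$$

Let $\tilde q$ be the density of $\xi+2\sigma G$. Since $\|y-\xi\|^2\le2\|z-\xi\|^2+2\|z-y\|^2$, for all $y$ and $z$ we get

$$\tfrac14\sigma^2\|\nabla f(z)\|^2\le d\log2+\frac{\|z-y\|^2}{4\sigma^2}+\log\tilde q(y)-f(z).$$

Take $(y,z)=(Y_t,Z_t)$. The second term is at most $\kappa h\|b\|^2$. Because $\tilde q$ is a probability density,

$$\mathbb E\log\tilde q(Y_t)\le\mathrm{KL}(\mathrm{Law}(Y_t)\|q_{T-t})+\mathbb Ef(Y_t)\le R_t+\mathbb Ef(Y_t).$$

Taking expectations proves the lemma. ∎

### 4.3 Completing the Proof

By Lemmas 5 and 6, the nonnegative function $d+H_t$ has derivative at most

$$\tfrac54\mathbb E\|s-v\|^2+76\kappa\sigma^{-2}(d+H_t).$$

We have $\int_0^{T-\delta}\sigma^{-2}\,\mathrm dt\le L$ and $76\kappa L\le1$. Convexity of the divergence gives $H_0=\mathrm{KL}(\pi_d\|q_T)\le de^{-2T}/\sigma_T^2$. By Grönwall's inequality,

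$$H_t\le e\big(H_0+\tfrac54\varepsilon^2_{\rm run}\big)+152\,\kappa Ld .$$

A second use of semiconvexity gives

$$f(Z)-f(Y)\le2h\,v\cdot b+2\kappa h\|b\|^2\le h\|v\|^2+(1+2\kappa)h\|b\|^2 .$$

Therefore $R_t\le H_t+h\,\mathbb E\|v\|^2\le H_t+4\kappa(d+H_t)$. Setting $t=T-\delta$ and $\kappa=L/N$ proves the theorem. ∎

## 5 Discussion

The forward bound (3) is insensitive to how the sampler behaves away from the true marginals. This lets it tolerate delays, irregular grids and arbitrary score errors on rare sets. Theorem 1 shows the price: the bound is compatible with almost every sample being macroscopically wrong. A reverse bound must use more of the sampler's structure. In Theorem 2 that structure is the cancellation in (14), which needs both the constant-hazard nature of the clock and the look-ahead.

Our results leave two cases open. First, Theorem 1 needs either a small score error or a delay. We have not determined the reverse error of the undelayed exponential integrator with exact scores when $N\ll d$.

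Second, Theorem 3 uses errors that depend on earlier queries. It does not match the logarithmic factors in Theorem 2, and it says nothing when $\varepsilon=0$. A sampler that amplifies score errors might still achieve a bound that is linear in $d$ and quadratic in the step size.

## References

- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- M. Boué, P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 1998.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
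- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM Journal on Mathematics of Data Science*, 2025.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 1981.
- M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.
- N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306, 2025.
- Y. Jiao, Y. Zhou, G. Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025.
- S. Kandasamy, D. Nagaraj. The Poisson midpoint method for Langevin dynamics. *NeurIPS*, 2024.
- Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
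- W. Mou, N. Flammarion, M. J. Wainwright, P. L. Bartlett. Improved bounds for discretization of Langevin diffusions. *Bernoulli*, 2022.
- R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- K. Y. Yang, A. Wibisono. Convergence in KL and Rényi divergence of the unadjusted Langevin algorithm using estimated score. *NeurIPS Workshop on Score-Based Methods*, 2022.

## A Proof of Theorem 3

Let $c_0$ be a small universal constant, and put

$$B=\lfloor c_0\varepsilon\sqrt{d/N}\rfloor,\quad m=\lfloor d/B\rfloor,\quad J=\lfloor m/8\rfloor,\quad n=10N,\quad K=600(n+1),\quad\zeta=8Km/J^2 .$$

The hypotheses give $m\ge\lfloor N/c_0\rfloor$. For $C$ large, $B$ is a large multiple of $N\log N$.

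**The target.** Use $B$ independent blocks of $m$ coordinates. Any remaining coordinates are $\mathcal N(0,1/2)$ and receive exact replies. Let $\nu=\mathcal N(0,I_m/2)$. In each block, for $j=1,\dots,J$, draw a book $\mathcal C_j$ of $2^j$ independent words from $\nu$. The block has law

$$\frac12\nu+\frac1{2J}\sum_{j=1}^J2^{-j}\sum_{a\in\mathcal C_j}\delta_a .$$

As a function of the books, $\mathbb E\|X_0\|^2$ has mean $d/2$ and variance at most $d/2$. Assumption 1 therefore fails with probability at most $2/d\le0.01$.

**One query in one block.** Fix $(x,u)$. Let $r(a)$ be the density, relative to $\nu$, of the posterior under the prior $\nu$. This posterior is Gaussian, with some mean $g$ and with variance at most $\sigma_u^2$ per coordinate. The true posterior mean is $g+V/W$, where

$$V=\frac1J\sum_{j}\sum_{a\in\mathcal C_j}2^{-j}r(a)(a-g),\qquad W=1+\frac1J\sum_j\sum_{a\in\mathcal C_j}2^{-j}r(a).$$

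Say that the query *hits* the block if $r(a)>2^jK$ for some $j$ and some $a\in\mathcal C_j$. This has probability at most

$$\mathbb E_\nu\sum_j2^j\mathbf 1\{2^j<r/K\}\le2/K .$$

Let $V',W'$ be the sums with all such words omitted. Since $\sum_j2^{-j}\mathbf 1\{r\le2^jK\}\le2K/r$,

$$\mathbb E\|V'-\mathbb EV'\|^2\le\frac{2Km\sigma_u^2}{J^2},\qquad\mathrm{Var}\,W'\le\frac{2K}{J^2},\qquad\|\mathbb EV'\|\le\sqrt m\,\sigma_u .$$

The *default mean* $g+\mathbb EV'/\mathbb EW'$ does not depend on the books. Let $\sigma_u^2\chi$ be its squared distance from the true posterior mean. Since $W'\ge1$, in the absence of a hit this distance is at most $\|V'-\mathbb EV'\|+\|\mathbb EV'\|\,|W'-\mathbb EW'|$. Thus $\mathbb E[\chi;\text{no hit}]\le\zeta$.

Say that the query *exposes* the block if it hits the block or if $\chi>K\zeta$. This has probability at most $3/K$.

**The oracle.** In blocks exposed by the current query or an earlier one, reply with the exact score. In the other blocks, use (1) with the default mean. If the sum of $\chi$ over those other blocks exceeds $\varepsilon^2$, reply exactly in every block instead. We call this an *overflow*. By construction this is an $\varepsilon$-oracle.

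**The algorithm exposes few blocks.** Consider the first $n$ queries with the overflow rule switched off, and treat the output as one more query at noise level $\delta$. Condition on the algorithm's random seed, and on the books and exposure times of the blocks exposed so far. This determines the earlier queries and the next one.

The remaining blocks are still independent. Each is conditioned only on not being exposed by at most $n$ fixed queries, an event of probability at least $1/2$. The next query therefore exposes each of them with probability at most $6/K$. By Markov's inequality, with probability at least $0.9$ the output lies in

$$\mathcal B=\{x:\ (x,\delta)\text{ hits at most }B/10\text{ blocks}\}.$$

Under the same conditioning, the contributions of the unexposed blocks to the error are independent, lie in $[0,K\zeta]$, and have means at most $2\zeta$. Apply the exponential Markov inequality with parameter $1/(K\zeta)$. Except with probability $1/(100n)$, their sum is at most

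$$4\zeta B+K\zeta\log(100n)\lesssim\frac{NB}{d}\,(B+N\log N)\lesssim c_0^2\varepsilon^2 .$$

For small $c_0$ this is below $\varepsilon^2$. So an overflow occurs in the first $n$ queries with probability at most $0.01$. On a target satisfying Assumption 1, the algorithm makes more than $n$ queries with probability at most $0.1$.

**The target hits many blocks.** With probability $1/2$, a block of $X_\delta$ comes from a word $a$. Averaged over the books, $\log r(a)$ then equals $\frac m2\log(1+\frac12e^{-2\delta}\sigma_\delta^{-2})$ plus half the difference of two $\chi^2_m$ variables. Since $\delta\le1/3$, it has mean at least $m/5$. Its variance is at most $2m$.

For small $c_0$ we have $\log(2^JK)\le0.14m$, so Chebyshev's inequality shows that the block is hit with probability at least $0.45$. Averaged over the books, the blocks are independent, and Hoeffding's inequality gives $\mathbb E\,q_\delta(\mathcal B)\le e^{-B/5}$. Hence $q_\delta(\mathcal B)\le100e^{-B/5}$ with probability at least $0.99$.

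The failure probabilities above sum to at most $0.23$. Some choice of books therefore satisfies Assumption 1 and has $p(\mathcal B)\ge3/4$ and $q_\delta(\mathcal B)\le100e^{-B/5}$. The first inequality in (13) gives $\mathrm{KL}(p\|q_\delta)\ge B/10$. ∎

## B The Forward Error of the Look-Ahead Integrator

**Proposition 1.** *Suppose Assumption 1 holds, $N\ge76L^2$, and the replies come from a fixed $s_\theta$. Put $\mathcal L=\int_\delta^T\mathbb E_{q_u}\|s_\theta(\cdot,u)-\nabla\log q_u\|^2\,\mathrm du$. Then*

$$\mathrm{KL}(q_\delta\|p)\lesssim1+\big(\mathcal L+dL^2/N\big)\log N+de^{-2T}.$$

*Proof.* Let $t_*=T-\delta$. In this proof, $v_t$ is the score along the true reverse process. The vector $b_t$ starts at $0$ and is refreshed at each ring to the value of $s_\theta$ along that process. Put $I_t=\mathbb E\|v_t\|^2$ and $D_t=\mathbb E\|v_t-b_t\|^2$, and let $\epsilon_t$ be the integrand of $\mathcal L$ at $u=T-t$.

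By Benton et al. (Lemmas 3 and 6), $e^tv_t$ is a martingale and $I_t\le d/\sigma_{T-t}^2$. It follows that $\dot D\le D+\dot I+3I+\lambda(\epsilon-D)$, and hence

$$\frac{\mathrm d}{\mathrm dt}\big(h(D-I)\big)\le3\kappa I+\epsilon-(1-2\kappa)D .$$

Since $D_0=I_0$, integration gives

$$h_{t_*}D_{t_*}+\int_0^{t_*}D_t\,\mathrm dt\lesssim\mathcal L+\kappa dL . \tag{16}$$

Let $E$ be the event that the clock does not ring in $[t_*-h_{t_*},t_*]$ and that consecutive rings satisfy $t_{k+1}-t_k\ge h_{t_k}/(100N)$. The rate is at most $2/h_{t_k}$ on $[t_k,t_k+h_{t_k}]$, so $\mathbb P(E)\ge e^{-1}-0.02>1/3$.

Fix a clock in $E$. Let $\ell_k$ be the minimum of $h_{t_k}$ and the time from $t_k$ to the next ring or to $t_*$. Replace the jump $J_k=2h_{t_k}(b_{t_k}-b_{t_k-})$ of $Z$ by the drift $e^{t-t_k}J_k/\ell_k$ on $[t_k,t_k+\ell_k]$. Also add the drift $-2e^{t-t_*}b_t$ on $[t_*-h_{t_*},t_*]$. The resulting continuous process has the same query points and the same output as the sampler.

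By Girsanov's theorem, its forward error given the clock is at most a constant times

$$de^{-2T}+\mathbb E\Big[\int_0^{t_*}\big(\|v-b\|^2+\kappa^2\|b\|^2\big)\mathrm dt+h_{t_*}\|b_{t_*}\|^2+\sum_k\frac{\|J_k\|^2}{\ell_k}\ \Big|\ \text{clock}\Big].$$

After averaging over the clock, the integral and the terminal term are controlled by (16).

For the sum, note that on $E$ the last ring has $\ell_k\ge h_{t_k}/2$. The bound on the rate then gives $\mathbb E[\mathbf 1_E/\ell_k\mid t_1,\dots,t_k]\lesssim(\log N)/h_{t_k}$. The Poisson compensation formula gives

$$\mathbb E\sum_k\|J_k\|^2/h_{t_k}\lesssim\mathcal L+\int_0^{t_*}D_t\,\mathrm dt .$$

Finally, $p$ dominates $\mathbb P(E)$ times the law of the output given $E$. By convexity, $\mathrm{KL}(q_\delta\|p)$ is at most $\log3$ plus the mean conditional error given $E$. Combining these bounds with (16) proves the proposition. ∎
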